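# How Many Causal Scenarios Does NIN-AND Tree Acquisition Need?

Claude

*Autonomous unpublished manuscript*

**Abstract**—A non-impeding noisy-AND (NIN-AND) tree model specifies the conditional probability table of an effect with $n$ causes by a tree and $n$ parameters. Such a model can be acquired from causal scenarios, each of which activates a chosen set of causes and shows whether the effect occurs. For binary models, we determine the worst-case number of scenarios needed to acquire every table entry within error $\varepsilon$. If scenarios are chosen adaptively and activate at most $k$ causes, where $4\le k\le n$ and $\varepsilon$ is below an absolute constant, the number is $n^2/\varepsilon^2+n^3/(k\varepsilon)$, up to factors polylogarithmic in $n$. Hence every method confined to low-order causal probabilities needs a cubic number of scenarios, and this holds even if the parameters are given. With $k=n$, a nearly quadratic number suffices at fixed $\varepsilon$, and an unknown tree costs only a polylogarithmic factor more than a noisy-OR. The upper bound allows arbitrary parameters in $[0,1]$. It counts scenarios, not computation time.

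## 1 INTRODUCTION

NIN-AND tree models [XJ07] describe reinforcing and undermining interactions among the parents of a Bayesian network node. They replace a conditional probability table (CPT) of exponential size by a tree and one single-causal probability per cause.

Xiang and Truong [XT14] gave two methods that acquire such a model from low-order probabilities. The pairwise causal interaction (PCI) method uses combinations of at most two active causes. The structure elimination (SE) method, as they evaluate it, uses at most three. Each probability is estimated from causal scenarios, and about 100 scenarios per combination worked well for $n\le7$. Later work addressed CPT compression [XJ18], direct extraction of the tree from pairwise interactions [Xia19], and learning networks from data [XW19]. We know of no earlier bounds on the number of scenarios that an optimal method needs.

We determine this number up to polylogarithmic factors. The setting is that of [XT14]: variables are binary, the true CPT comes from an NIN-AND tree model, and the method chooses the active causes. We require error at most $\varepsilon$ in every entry, for every true model. This is stronger than the Euclidean criterion of [XT14], and it gives a guarantee for whichever parent configuration a later query involves. The *order* of a method is the largest number $k$ of causes that it activates together. For $4\le k\le n$ and $\varepsilon\le1/2000$, Theorem 1 gives the answer $n^2/\varepsilon^2+n^3/(k\varepsilon)$.

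The lower bound limits all improvements of PCI and SE that keep their low order. No decision rule and no adaptive allocation of scenarios brings a method of constant order below $\Omega(n^3/\varepsilon)$. In particular, PCI needs $\Omega(n/\varepsilon)$ scenarios per combination in the worst case. The upper bound shows what can be gained by raising the order. At fixed $\varepsilon$, a factor of almost $n$ can be saved, but only with scenarios that activate an almost linear number of causes.

The main difficulty in the upper bound is that the tree need not be recoverable. Causes with parameters near 0 or 1 have interactions that are costly or impossible to observe, yet many such causes can jointly change an entry by a constant. We show which interactions can be ignored, and we test the others in bulk.

The term $n^2/\varepsilon^2$ parallels the bound for learning a distribution from interactive one-bit messages [ACL+22], and we claim no new idea for it. Both of our lower bounds use Assouad's method [Ass83], [Tsy09]. The contributions are the order-dependent lower bound and the method that matches it on all NIN-AND trees.

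Related questions have been studied in other models. Trade-offs between the size and number of queries are known for learning partitions from exact answers [BMS25]. There the saving is quadratic in the query size, while here it is linear. Maximum-error learning has been studied for low-degree and sparse Boolean polynomials [DMVV26]. Probabilistic read-once formulas [Sch94] and bounded-degree latent causal trees [TR21] have been studied in PAC models. Our subroutines borrow halving search for edges [AC08], first elements under a random order [Coh97], and the analysis of randomized quicksort.

Section 2 defines the problem and states the result. Section 3 proves the lower bounds. Section 4 establishes structural properties of NIN-AND trees. Section 5 develops procedures for acquiring interactions, and Section 6 combines them to prove the upper bound.

## 2 NIN-AND TREE MODELS AND SCENARIO COMPLEXITY

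Let $C$ be a set of $n\ge4$ causes of an effect $e$. An NIN-AND tree $T$ has each cause as an input exactly once. Its gates are *direct* or *dual*, and each has at least two inputs. The *branches* of a gate are the sets of causes that reach it through its separate inputs.

For nonempty $S\subseteq C$, the tree $T|S$ is obtained by deleting the causes outside $S$, deleting gates left without inputs, and bypassing gates left with one input.

**Definition 1.** A *model* is a pair $M=(T,p)$ with $p\in[0,1]^C$. Let each cause $a$ independently *succeed* (value 1) with probability $p_a$ and otherwise *fail* (value 0). Evaluate direct gates as AND and dual gates as OR. The CPT entry $f_M(S)$ for the active set $S$ is the probability that $T|S$ outputs 1, and $f_M(\emptyset)=0$.

We write $f$ when $M$ is clear, $p(S)=\sum_{a\in S}p_a$, and $R+a=R\cup\{a\}$.

We represent the PCI function by a graph $G$ on $C$. Two causes are adjacent if their closest common gate is direct, that is, if they undermine each other. The neighbors of $b$ form $N(b)$, and $N(B)=\bigcup_{b\in B}N(b)$. A set with no adjacent pair is *stable*. Splitting a gate into two-input gates of its type changes neither $f$ nor $G$. A tree is *minimal* if no gate feeds another of the same type.

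We use four basic properties. The first is known [CLS81], [XT14], and the others follow directly from Def. 1.

- **(P1)** $G$ has no induced path on four vertices. The graph $G[S]$ determines the minimal form of $T|S$. In a minimal tree, the branches of a dual gate are the connected components of the graph on its causes. Those of a direct gate are the components of the complement.
- **(P2)** Activating an additional cause cannot raise the output if that cause fails, and cannot lower it if that cause succeeds.
- **(P3)** If $a\notin R$ has no neighbor in $R$, then $f(R+a)=f(R)+p_a(1-f(R))$. If $a$ is adjacent to all of $R\neq\emptyset$, then $f(R+a)=p_af(R)$.
- **(P4)** Exchanging the gate types and replacing $p$ by $1-p$ gives the *complementary model*. Its graph is the complement of $G$, and its entries on nonempty sets are $1-f$.

**Definition 2.** A *scenario* on $S$ returns a fresh random bit $e$ that equals 1 with probability $f(S)$. A method of *order* $k$ chooses sets with $|S|\le k$, possibly at random and based on earlier outcomes. The *scenario complexity* $SC(n,k,\varepsilon)$ is the least $m$ such that some method of order $k$ uses at most $m$ scenarios and, for every model $M$, returns with probability at least $2/3$ a model $M'$ satisfying
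$$\|f_M-f_{M'}\|:=\max_{S\subseteq C}|f_M(S)-f_{M'}(S)|\le\varepsilon .$$

Let $L=\lceil\log_2n\rceil$.

**Theorem 1.** There are absolute constants $c_1,c_2>0$ such that, for $4\le k\le n$ and $0<\varepsilon\le1/2000$,
$$c_1\left(\frac{n^2}{\varepsilon^2}+\frac{n^3}{k\varepsilon}\right)\ \le\ SC(n,k,\varepsilon)\ \le\ c_2\,\frac{n^2}{\varepsilon^2}+\frac{n^3}{k\varepsilon}\,L^{c_2}.$$

When $\varepsilon\le k/(nL^{c_2})$, the two bounds agree up to a constant factor.

## 3 LOWER BOUNDS

### 3.1 A Testing Lemma

For $0<u<1$, let $\chi(u,v)=(u-v)^2/(u(1-u))$. This is an upper bound on the Kullback–Leibler divergence $D(\mathrm{Ber}(v)\,\|\,\mathrm{Ber}(u))$. For a vector $\sigma$, let $\sigma^{i,l}$ be $\sigma$ with coordinate $i$ set to $l$.

**Lemma 1.** Let $f_\sigma$, for $\sigma\in\{0,\dots,r\}^h$, be CPTs with entries in $(0,1)$ on nonempty sets. Assume the following.

1) If $\sigma$ and $\sigma'$ differ in more than $h/20$ coordinates, then $\|f_\sigma-f_{\sigma'}\|>2\varepsilon$.
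2) For every $\sigma$ and every $S$ with $1\le|S|\le k$,
$$\sum_{i:\sigma_i=0}\frac1r\sum_{l=1}^r\chi\big(f_\sigma(S),f_{\sigma^{i,l}}(S)\big)\le\beta .$$

Then a method of order $k$ that attains error $\varepsilon$ with probability $2/3$ on each $f_\sigma$ needs at least $h/(600\beta)$ scenarios.

*Proof:* Suppose the method uses at most $m$ scenarios, all on nonempty sets. Draw the coordinates of $\sigma$ independently, each being 0 with probability $1/2$ and otherwise uniform on $\{1,\dots,r\}$. Let $f_{\hat\sigma}$ be a member of the family nearest to the output. When the method succeeds, condition 1 shows that $\hat\sigma$ is wrong in at most $h/20$ coordinates. Hence
$$\frac1h\sum_i\Pr(\hat\sigma_i=\sigma_i)\ge\frac{19}{30}.\tag{1}$$

Fix $\sigma$ with $\sigma_i=0$, and let $\sigma'=\sigma^{i,l}$. Let $K$ be the sum of $\chi(f_\sigma(S),f_{\sigma'}(S))$ over the scenarios of a run. Modify the method so that it aborts just before any scenario that would raise this sum above $1/50$.

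By the chain rule, the modified run under $\sigma'$ has divergence at most $1/50$ from that under $\sigma$. By Pinsker's inequality, their total variation distance is at most $1/10$. Under $\sigma$, the probability of aborting is at most $50E_\sigma K$. For the original method, therefore,
$$\Pr\nolimits_\sigma(\hat\sigma_i=0)+\Pr\nolimits_{\sigma'}(\hat\sigma_i=l)\le\frac{11}{10}+50E_\sigma K .$$

Halve this inequality, and average over $l$, over the other coordinates, and over $i$. The factor $1/2$ is the probability that $\sigma_i=0$. So by condition 2, the left side of Eqn. (1) is at most $11/20+50m\beta/h$. This gives $m\ge h/(600\beta)$. □

### 3.2 Unknown Structure and Unknown Parameters

**Proposition 1.** Let $\varepsilon\le1/2000$ and $2\le k\le n$. A method of order $k$ needs $\Omega(n^3/(k\varepsilon))$ scenarios, even if all single-causal probabilities equal one known value in $(0,1)$.

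*Proof:* Let $h=r=\lfloor n/2\rfloor$, and give every cause the parameter $\delta=320\varepsilon/h$. Then $n\delta\le1/2$, so every entry is at most $1/2$.

Name $2h$ of the causes $a_1,\dots,a_h,b_1,\dots,b_h$. Define $T_\sigma$ as follows. For each $l$, a dual gate combines the $a_i$ with $\sigma_i=l$, and a direct gate combines the result with $b_l$. A dual output gate combines these subtrees and all remaining causes. Gates with fewer than two inputs are dropped. The edges of $G$ are exactly the pairs $a_ib_{\sigma_i}$ with $\sigma_i\ne0$.

For condition 1, let $\sigma,\sigma'$ differ in $d>h/20$ coordinates. Choose $B\subseteq\{b_1,\dots,b_h\}$ uniformly, and call $a_i$ *blocked* if it has a neighbor in $B$. At each differing coordinate, $a_i$ is blocked in exactly one of the two trees with probability $1/2$. So for some $B$, after exchanging $\sigma$ and $\sigma'$ if needed, the set $A$ of causes blocked only under $\sigma'$ has size at least $d/4$.

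Under $\sigma$, the set $S=A\cup B$ is stable. Under $\sigma'$, the output on $S$ is 0 whenever all of $B$ fail. Thus
$$f_\sigma(S)-f_{\sigma'}(S)\ge(1-\delta)^{|B|}-(1-\delta)^{|S|}\ge\delta|A|(1-\delta)^n\ge\delta d/8>2\varepsilon .$$

For condition 2, let $S$ contain $u$ causes $a_i$ with $\sigma_i=0$. Changing $\sigma_i$ from 0 to $l$ affects the entry only if $a_i,b_l\in S$, so we may assume $u\ge1$. The output can then change only if $a_i$ or $b_l$ succeeds, so the entry changes by at most $2\delta$. Also $f_\sigma(S)\ge1-(1-\delta)^u\ge u\delta/2$.

Each of the at most $uk$ nonzero terms $\chi$ is therefore at most $16\delta/u$, and we can take $\beta=16\delta k/h$. Lemma 1 gives $h^2/(9600\,\delta k)=\Omega(n^3/(k\varepsilon))$. □

Since the parameters are known here, recovering the tree gives the exact CPT. Prop. 1 therefore also applies to recovery of the true topology, the other criterion used in [XT14].

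**Proposition 2.** Let $\varepsilon\le1/2000$. A method of any order needs $\Omega(n^2/\varepsilon^2)$ scenarios, even if the tree is known to be one dual gate (a noisy-OR).

*Proof:* Take $h=n$, $r=1$ and $p_i=(1+640\varepsilon\sigma_i)/(4n)$, so that $p(C)\le1/2$. Every partial derivative of $f(S)$ in a parameter of $S$ lies in $[1/2,1]$.

If two vectors differ in more than $n/20$ coordinates, one exceeds the other on a set $S$ of size greater than $n/40$. Their entries on $S$ differ by at least $80\varepsilon|S|/n>2\varepsilon$.

For any $S$, we have $|S|/(8n)\le f_\sigma(S)\le1/2$. Changing a coordinate in $S$ moves the entry by at most $160\varepsilon/n$, and other coordinates have no effect. So Lemma 1 applies with $\beta=(640\varepsilon)^2/n$. □

Props. 1 and 2 prove the lower bound in Theorem 1. They hold even if the method may return an arbitrary table.

## 4 STRUCTURAL PROPERTIES

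For $Y\subseteq C$, let $\alpha(Y)$ be the largest size of a stable subset of $Y$. Let $\mu(Y)$ be the largest value of $p(W)$ over stable $W\subseteq Y$. Both functions are monotone and subadditive.

### 4.1 Interactions That Can Be Ignored

The effect of setting parameters to zero is controlled by $\mu$, which can be far smaller than their sum.

**Lemma 2.** Let $p'$ be $p$ with the parameters in $Z$ set to 0. For every $S$,
$$0\le f_{T,p}(S)-f_{T,p'}(S)\le\mu(Z).$$
In particular, $f(S)\le\mu(S)$.

*Proof:* The first inequality holds because AND and OR are monotone. For the second, use two-input gates. At a node of $T|S$ with cause set $Y$, let $u$ and $u'$ be the probabilities of value 1 under $p$ and $p'$. Let $m=\min(1,\mu(Z\cap Y))$. We prove by induction that
$$u\le u'+m(1-u'),\quad\text{equivalently}\quad1-u\ge(1-m)(1-u').$$
This is clear at a cause. Use subscripts 1 and 2 for the inputs of a gate.

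At a dual gate, the probabilities of value 0 multiply and $m=\min(1,m_1+m_2)$. The claim follows from $(1-m_1)(1-m_2)\ge1-m$.

At a direct gate, $m=\max(m_1,m_2)$, so $u\le\prod_{i=1,2}\big(u_i'+m(1-u_i')\big)$. This product is convex in $m$. It equals $u'$ at $m=0$ and 1 at $m=1$, so it is at most $u'+m(1-u')$. □

A cause with parameter 0 can still undermine other causes, so its position in the tree matters. Lemma 3 shows which interactions among such causes must be known.

Given disjoint sets $H_0,H_1$, call a quadruple $x,y\in H_0$, $a,b\in H_1$ *crossed* if the edges between $\{x,y\}$ and $\{a,b\}$ form a perfect matching.

**Lemma 3.** Let $p$ be 0 on $H_0$ and 1 on $H_1$. Suppose the graphs of $T$ and $T'$ agree on every pair contained in neither $H_0$ nor $H_1$. Suppose they also agree on the pair $xy$ of every crossed quadruple. Then $f_{T,p}=f_{T',p}$.

*Proof:* Use two-input gates. Fix values of the causes with all of $H_0$ failing and all of $H_1$ succeeding. The graphs agree on every pair made of a success and a failure.

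Suppose $S$ is a minimal set on which the outputs differ. By symmetry, let $T|S$ output 1 and $T'|S$ output 0. The set $S$ contains both a success and a failure.

Deactivate a success $a$. By (P2), the output of $T'$ stays 0. By minimality, that of $T$ drops to 0. So in $T|S$, every gate on the path from $a$ to the output has value 1. The first of these gates is dual, and the other input of each dual gate on the path has value 0. This holds for all successes, so only failures feed a node of value 0.

It follows that two successes always meet at a direct gate of $T|S$. Choose a failure $z(a)$ in the other branch of the first gate on the path from $a$. It is adjacent to every success in $S$ except $a$. Hence $z$ is injective.

By the complementary argument in $T'|S$, the failures are pairwise nonadjacent in $T'$. Also, each failure $x$ has a success $o(x)$ that is adjacent to $x$ and to no other failure in $S$. Hence $o$ is injective too.

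Thus $S$ has equal numbers, say $t$, of successes and failures, and both maps are bijections. Counting the edges between the two kinds gives $t(t-1)=t$, so $t=2$. Let the successes be $a,b$, and put $x=z(a)$ and $y=z(b)$. Both $ab$ and $xy$ are edges in $T$. In $T'$, the pair $xy$ is not an edge, so neither is $ab$, by (P1). These disagreements force $a,b\in H_1$ and $x,y\in H_0$. The quadruple is then crossed, which contradicts the hypothesis. □

**Example 1.** By (P1), a crossed quadruple has, up to naming, one of the trees
$$(a\vee x)\wedge(b\vee y)\qquad\text{or}\qquad(a\wedge y)\vee(b\wedge x).$$
Take $p_a=p_b=1$ and $p_x=p_y=0$. Attach all other causes, with parameter 0, through a direct output gate. The two CPTs differ only at $\{a,b,x,y\}$, where the difference is 1.

This is why Theorem 1 assumes $k\ge4$. It also shows that adaptive choice is needed. A method that fixes its scenarios in advance must include each quadruple with probability at least $1/3$, and so needs $\Omega(n^4)$ scenarios.

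### 4.2 Neighborhoods

**Lemma 4.** If $A$ is stable and $b,b'\notin A$, then $N(b)\cap A$ and $N(b')\cap A$ are nested or disjoint.

*Proof:* Otherwise $A$ contains a common neighbor $a$, a neighbor $a_1$ of $b$ only, and a neighbor $a_2$ of $b'$ only. If $b,b'$ are adjacent, then $a_1,b,b',a_2$ is an induced path. If not, $a_1,b,a,b'$ is one. Both contradict (P1). □

A cause *splits* a set if it has both a neighbor and a non-neighbor in that set.

**Lemma 5.** Let $b\notin X$ split a branch of a gate $g$ in the minimal form of $T|X$. If $g$ is dual, $b$ has no neighbor in the other branches. If $g$ is direct, $b$ is adjacent to all their causes.

*Proof:* Let $g$ be dual. The split branch is connected, so it contains an edge $yy'$ with $y\in N(b)$ and $y'\notin N(b)$. A neighbor $x$ of $b$ in another branch would give the induced path $x,b,y,y'$. For a direct gate, take complements. □

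### 4.3 Removing Random Stable Sets

A *random greedy set* of $Y$ is formed by scanning $Y$ in uniformly random order and keeping each cause that has no kept neighbor.

From now on, *w.h.p.* means with probability at least $1-n^{-c}$. The constant $c$ can be made as large as needed by raising the implied constants.

**Lemma 6.** Let $r\ge1$. Repeatedly remove from $Y$ a random greedy set of what remains. After $O(rL)$ rounds, w.h.p. the remainder $Z$ satisfies $\alpha(Z)\le|Y|/r$.

*Proof:* Let $\pi(a)$ be the probability that a random greedy set of a nonempty set $X$ contains $a$. We claim that every stable $W\subseteq X$ satisfies
$$\sum_{a\in W}\pi(a)\ge|W|^2/|X|.\tag{2}$$
This is clear for $|X|=1$. Otherwise use two-input gates, and let $X_1,X_2$ be the branches of the output gate of $T|X$.

If this gate is dual, the scans of the branches do not interact. Eqn. (2) follows by induction and the Cauchy–Schwarz inequality.

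If it is direct, $W$ lies in one branch, say $X_1$. With probability $|X_1|/|X|$ the first cause lies in $X_1$, and the result is then a random greedy set of $X_1$. Induction again gives Eqn. (2).

Let $\pi_i(a)$ be the probability that $a$ is removed in round $i$, given the earlier rounds. Since $(1-x)\exp(x)\le1$, the quantity
$$\mathbf 1[a\text{ survives }t\text{ rounds}]\cdot\exp\Big(\sum_{i\le t}\pi_i(a)\Big)$$
has expectation at most 1. So w.h.p. every survivor satisfies $\sum_{i\le t}\pi_i(a)\le c'L$, for a constant $c'$. For any stable set $W$ of survivors, Eqn. (2) then gives $t|W|^2/|Y|\le c'L|W|$. Take $t=\lceil c'rL\rceil$. □

## 5 ACQUISITION OF CAUSAL INTERACTIONS

Assume $4\le k\le n$ and $\varepsilon\le1/400$. We construct a method with error $17\varepsilon$ and rescale at the end. The *cost* of a procedure is its number of scenarios, and $\tilde O$ hides a fixed power of $L$.

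The answers and cost bounds of the procedures below hold w.h.p. The number of tests and other random events is polynomial in $n$, so one union bound covers them all.

### 5.1 Levels of Causes

Let $\lambda=\varepsilon/n$. Estimate each $p_a$ by its relative frequency $\hat p_a$ in $\eta=O(n/\varepsilon^2+L/\lambda)$ single-cause scenarios. By Bernstein's inequality, w.h.p.
$$|\hat p_a-p_a|\le\tfrac14\max\big(\lambda,\min(p_a,1-p_a)\big)\quad\text{for all }a.\tag{3}$$

The squared Hellinger distance $(\sqrt{\hat p_a}-\sqrt{p_a})^2+(\sqrt{1-\hat p_a}-\sqrt{1-p_a})^2$ is 0 if $p_a\in\{0,1\}$. Otherwise it is at most $\chi(p_a,\hat p_a)$, whose mean is $1/\eta$. The sum of these squared distances bounds the squared total variation distance between the product distributions [Tsy09]. Taking $\eta\ge400n/\varepsilon^2$, with probability at least $19/20$ we have
$$d_{TV}\Big(\prod_a\mathrm{Ber}(p_a),\ \prod_a\mathrm{Ber}(\hat p_a)\Big)\le\varepsilon.\tag{4}$$

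We condition on Eqns. (3) and (4). Define the *levels*
$$V_0=\{a:\hat p_a\le2\lambda\},\qquad V_j=\{a:2^j\lambda<\hat p_a\le2^{j+1}\lambda\}\quad(1\le j\le L).$$
Let $V_{\le j}=V_0\cup\dots\cup V_j$ and $\delta_j=3\cdot2^j\lambda$. By Eqn. (3), $p_a\le\delta_j$ on $V_j$, and also $p_a\ge\delta_j/4$ when $j\ge1$.

Causes in $V_{\le L}$ are *weak*. A weak cause has $p_a<6\varepsilon$, and every other cause has $p_a>\varepsilon$. A cause is *strong* if it is weak in the complementary model. No cause is both.

For $j\ge1$, put
$$\kappa_j=\min(k\delta_j,1),\qquad s_j=\left\lfloor\min\Big(\frac k2,\frac1{64\delta_j}\Big)\right\rfloor,\qquad\phi_j(x,y)=\frac{x+y}{\delta_j}+\frac{xy}{\kappa_j}.$$
Then $s_j\ge1$ and $\kappa_j/128\le s_j\delta_j\le\kappa_j/2$. The function $\phi_j$ will measure the cost of comparing $x$ causes of level $j$ with $y$ others.

### 5.2 Elementary Tests

The first test is essentially the decision rule of the PCI method [XT14].

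**Lemma 7 (pair test).** Adjacency of $a$ and $b$ can be decided at cost $O(L/\varepsilon)$ if they are not both weak and not both strong. It can be decided at cost $O(L/\delta_j)$ if $a\in V_j$ with $j\ge1$.

*Proof:* Let $\gamma=p_a(1-p_b)+p_b(1-p_a)$. The entry $f(\{a,b\})$ is $(p_a+p_b-\gamma)/2$ for an adjacent pair and $(p_a+p_b+\gamma)/2$ otherwise. In both cases a scenario has variance at most $\gamma$. Also, $\gamma$ is at least $\min(p_a,1-p_a)$ and at least $\min(p_b,1-p_b)$.

In the first case of the lemma, let $p_a\ge p_b$. Then $p_a$ and $1-p_b$ are both at least $\varepsilon$, and one is at least $1/2$. So $\gamma\ge\varepsilon/2$. In the second case, $\gamma\ge\delta_j/4$.

In either case $\gamma\ge\lambda$. By Eqn. (3), the threshold $(\hat p_a+\hat p_b)/2$ is within $\gamma/4$ of $(p_a+p_b)/2$. Compare the observed frequency with this threshold and apply Bernstein's inequality. □

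The next two tests use higher-order scenarios. In the first, each scenario gives evidence about all causes of $A$ at once.

**Lemma 8.** Let $j\ge1$, and let $A\subseteq V_j$ be nonempty and stable.

(a) Let $B$ be disjoint from $A$, and let $z$ be a given number with $|A|+|B|\le z\le2s_j$ and $\mu(A\cup B)\le2\delta_jz$. Then $A\cap N(B)$ can be found at cost $O(zL/\delta_j)$.

(b) Let $|A|\le s_j$ and $b\in V_{\le j}\setminus A$. Then whether $A\subseteq N(b)$ can be decided at cost $O(L/\delta_j)$.

*Proof:* Write $\delta=\delta_j$.

(a) Assume $B\ne\emptyset$. By Lemma 2, every entry on a subset of $A\cup B$ is at most $2\delta z\le1/16$. In each scenario, activate $B$ and a fresh uniform subset of $A$. For $a\in A$, record $2e$ if $a$ is active and $-2e$ otherwise. The second moment of this record is at most $8\delta z$. Its mean is the average of $f(R+a)-f(R)$, where $R$ consists of $B$ and a uniform subset of $A\setminus\{a\}$.

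If $a\notin N(B)$, then (P3) shows that this difference is at least $15\delta/64$.

Suppose $a$ has a neighbor $b\in B$. By (P2), the difference is at most $p_a$ times the probability that the output of $T|(R+a)$ depends on the value of $a$. For the output to depend on $a$, the branch containing $b$ at their closest common gate must have value 1. That event has probability at most $1/16$, so the difference is at most $\delta/16$.

By Bernstein's inequality, comparing the average of $O(zL/\delta)$ records with $\delta/8$ decides every $a$.

(b) If $A\subseteq N(b)$, then $f(A+b)=p_bf(A)\le\delta/64$. Otherwise some $a\in A$ has no neighbor in $A+b$, and $f(A+b)\ge p_a\ge\delta/4$. Repeating this scenario $O(L/\delta)$ times separates the cases. □

### 5.3 Searching for Neighbors

**Lemma 9.** Let $j\ge1$, let $A\subseteq V_j$ be stable, and let $B$ be a set of weak causes disjoint from $A$. The following procedures exist.

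(a) *Touch*$(A,B)$ returns $A\cap N(B)$ at cost $\tilde O(\phi_j(|A|,|B|))$.

(b) Given a partition of $B$ into nonempty groups, *List* returns all pairs of an $a\in A$ and a group containing a neighbor of $a$. If there are $K$ such pairs, the cost is $\tilde O(\phi_j(|A|,|B|)+K/\delta_j)$.

(c) *First*$(A,B)$ orders $A$ uniformly at random. For each $b\in B$ it returns the first neighbor of $b$ in $A$, or reports that there is none. The cost is $\tilde O(\phi_j(|A|,|B|))$.

(d) For $Y\subseteq V_j$, *Peel*$(Y,r)$ performs the rounds of Lemma 6 at cost $\tilde O(r|Y|/\delta_j+|Y|^2/\kappa_j)$.

*Proof:* We first treat $B\subseteq V_{\le j}$, and remove this restriction in Step 5.

*Step 1: Touch.* Cut $A$ and $B$ into the fewest possible pieces of size at most $s_j$. Apply Lemma 8(a) to each pair of pieces, with $z$ equal to their total size. These values of $z$ sum to at most $|A|+|B|+2|A||B|/s_j$, which gives (a).

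*Step 2: List.* Call *Touch* on the union of the groups, and discard the causes of $A$ that it does not return. If some cause and more than one group remain, recurse on each half of the list of groups.

The depth is $O(L)$. At any depth after the first call, the subsets of $B$ are disjoint, and the subsets of $A$ have total size at most $2K$. This gives (b).

*Step 3: First.* Cut the random order into consecutive blocks of sizes $1,2,4,\dots$. For each block in turn, apply *List*, with singleton groups, to the causes $b$ that have no neighbor in earlier blocks.

Each block after the first holds at most $2/3$ of the positions so far. If $b$ has $d$ neighbors in these positions, they all lie in the current block with probability at most $(2/3)^d$. So w.h.p. each $b$ contributes $O(L)$ listed pairs, which gives (c).

*Step 4: Peel.* To find the greedy set of an ordered list, recursively find the greedy set $I_1$ of its first half. Use *First* to delete the neighbors of $I_1$ from the second half, and recurse on the rest of that half.

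If the final set is $I$, each of the $O(L)$ depths costs $\tilde O(|Y|/\delta_j+|I||Y|/\kappa_j)$. There are $O(rL)$ rounds, and their sets $I$ are disjoint. This gives (d), using (c) only within $V_j$.

*Step 5: General $B$.* Steps 2 and 3 use only *Touch*, so it suffices to extend (a). As in Step 1, it is enough to handle $|A|,|B|\le s_j$ at cost $\tilde O(z/\delta_j)$, where $z=|A|+|B|$.

For each $i>j$, run *Peel*$(B\cap V_i,\,L\delta_i/\delta_j)$. For each removed set $I$, run *First*$(I,A)$ to find $A\cap N(I)$. These calls are at level $i$ and $A\subseteq V_{\le i}$, so they are covered by the case already proved. Their cost is $\tilde O(z/\delta_j+z^2/\kappa_i)$. This is $\tilde O(z/\delta_j)$, because $z\le\kappa_j/\delta_j\le\kappa_i/\delta_j$.

Let $B'$ be what remains of $B$. By Lemma 6, $\mu(B'\cap V_i)\le\delta_jz/L$ for each $i>j$. Hence $\mu(A\cup B')\le2\delta_jz$, and Lemma 8(a) finds $A\cap N(B')$. □

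### 5.4 Interactions with a Stable Set

We now obtain all interactions between $A$ and $B$, even when there are too many edges to list one by one.

**Lemma 10.** Let $A$ and $B$ be as in Lemma 9.

(a) If $B\subseteq V_{\le j}$, all pairs between $A$ and $B$ can be decided at cost $\tilde O(\phi_j(|A|,|B|))$.

(b) Let $w$ give $A$ positive integer weights of total at most $n$, and let $\tau\ge1$. For general $B$, all these pairs can be reported so that the causes of $A$ involved in wrong reports have total weight at most $w(A)/\tau$. The cost is $\tilde O(\phi_j(|A|,|B|)+\tau|B|/\delta_j)$.

*Proof:* In case (a), use unit weights. Run *First*$(A,B)$, and group the causes of $B\cap N(A)$ by their first neighbor. Use *List* to find $P=A\cap N(Q)$ for each group $Q$.

Fix $a\in A$. By Lemma 4, the sets $N(b)\cap A$ containing $a$ are nested. They are therefore prefixes of one fixed listing of $A$. The first neighbor of any such $b$ is a record minimum of the random ranks along this listing. The number of records is a sum of independent indicators with means $1,1/2,1/3,\dots$. So w.h.p. every $a$ lies in at most $\Lambda=O(L)$ of the sets $P$, and *List* is within the stated cost.

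All pairs outside the *blocks* $(P,Q)$ are nonadjacent. Within a block, the sets $N(b)\cap P$ intersect, so they are nested by Lemma 4. Hence the sets $N(a)\cap Q$, for $a\in P$, are nested too. Call $a\in P$ *deficient* if it has a non-neighbor in $Q$. Each block is processed as follows.

**Procedure 1.** *Sort*$(P,Q)$

1. If $P$ or $Q$ is empty, return.
2. Look for a deficient cause $a$, drawn in proportion to $w$.
3. If none is found, report all pairs of the block as adjacent and return.
4. Find $Q^+=Q\cap N(a)$ and $Q^-=Q\setminus Q^+$ by pair tests.
5. Set $P^+=$ *Touch*$(P,Q^-)$ and $P^-=P\setminus P^+$.
6. Report $P^+\times Q^+$ as adjacent and $P^-\times Q^-$ as nonadjacent.
7. Call *Sort*$(P^+,Q^-)$ and *Sort*$(P^-,Q^+)$.

Line 6 is correct because the neighborhoods are nested. A cause deficient in either new block was deficient before. Its neighborhood in $Q$ is strictly larger than that of $a$ in the first block, and strictly smaller in the second. So with probability at least $1/2$, each new block keeps at most $3/4$ of the deficient weight. The depth is thus $O(L)$ w.h.p.

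At one depth, the sets $Q$ are disjoint, and each cause of $A$ lies in at most $\Lambda$ sets $P$. Lines 4 and 5 therefore cost $\tilde O(\phi_j(|A|,|B|))$ in total. It remains to implement line 2.

For (a), we find all deficient causes. Cut $P$ into $\lceil|P|/s_j\rceil$ pieces of size at most $s_j$. For each piece and each $b\in Q$, apply Lemma 8(b) to what remains of the piece. If $b$ has a non-neighbor there, locate one by halving, remove it, and test again. This takes $O(L|P|+|Q|\lceil|P|/s_j\rceil)$ tests, at cost $\tilde O(\phi_j(|P|,|Q|))$. Line 3 is then always correct.

For (b), make up to $O(\Lambda\tau L)$ independent draws from $P$ in proportion to $w$. Test each against all of $Q$ by pair tests, and take the first deficient one. The total cost is $\tilde O(\tau|B|/\delta_j)$. W.h.p. every block that returns at line 3 has deficient weight at most $w(P)/(\Lambda\tau)$. The weights $w(P)$ of these blocks sum to at most $\Lambda w(A)$, which proves the error bound. □

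### 5.5 Interactions with a Known Tree

Lemma 8(b) needs the level of $b$ to be at most $j$, so some errors remain for causes of higher levels. Applying Lemma 10(b) separately to many stable sets would let these errors accumulate. We avoid this by using the tree on their union.

**Lemma 11.** Let $X\subseteq V_j$ with $j\ge1$. Suppose $G[X]$ is known, together with a partition of $X$ into at most $\tau$ stable sets. Let $B$ be a set of weak causes disjoint from $X$. A procedure *Insert*$(X,B,\tau)$ reports all pairs between $X$ and $B$ at cost $\tilde O(\phi_j(|X|,|B|)+\tau|B|/\delta_j)$. The set $U\subseteq X$ of causes involved in wrong reports satisfies $\alpha(U)\le L|X|/\tau$.

*Proof:* If $|X|\le1$, use pair tests. Otherwise, in the minimal form of $T|X$, choose a gate whose cause set $Y$ has size greater than $|X|/2$ and whose branches $Y_1,\dots,Y_q$ each have size at most $|X|/2$.

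Each $b\in B$ will be sent to exactly one recursive call, on $X\setminus Y$ or on some $Y_i$. Its other pairs are reported now. If $b$ is known to split $Y$, Lemma 5 gives all its pairs with $X\setminus Y$ correctly and at no cost.

*Direct gate.* One cause from each branch gives a clique, so $q\le\tau$. Form a set $R\subseteq Y$ as follows. Include every singleton branch. From every other branch, include two causes in different components. Add $O(\tau L)$ uniform draws from $Y$. Test all pairs between $R$ and $B$.

If $b$ has a non-neighbor in $R\cap Y_i$, then by Lemma 5 it splits no other branch. Its pairs with those branches can be read from $R$. There are three cases.

1) $b$ has no neighbor in $R$. Since $q\ge2$, it has none in $Y$. Send it to $X\setminus Y$.
2) $b$ splits $R$. Send it to a branch $Y_i$ in which it has a non-neighbor. All its other pairs are known.
3) $b$ is adjacent to all of $R$. Report it as adjacent to all of $Y$, and send it to $X\setminus Y$.

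Only case 3 can cause errors. W.h.p. each $b$ in this case has at most $|Y|/\tau$ non-neighbors in $Y$. Consider a non-singleton branch $Y_i$. Such a $b$ has neighbors in two components of $Y_i$, so by Lemma 5 the set $N(b)\cap Y_i$ is a union of components. These sets all contain $R\cap Y_i$. By Lemma 4, applied to one cause from each component, they are nested.

The wrongly reported causes in $Y_i$ are therefore non-neighbors of a single $b$, and there are at most $|Y|/\tau$ of them. A stable subset of $Y$ lies in one branch. So the errors made at this gate involve a set with $\alpha\le|Y|/\tau$.

*Dual gate.* Choose $a_i\in Y_i$ and give it weight $|Y_i|$. Apply Lemma 10(b) to the stable set $\{a_1,\dots,a_q\}$. Test $a_1$ and $a_2$ against all of $B$ by pair tests. Also run *First* on the part in $Y$ of each of the given stable sets. This finds a neighbor in $Y$ for every $b$ that has one. Again there are three cases.

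1) $b$ has no neighbor in $Y$. Send it to $X\setminus Y$.
2) $b$ is adjacent to both $a_1$ and $a_2$. By Lemma 5 it splits no branch. Extend the report for each $a_i$ to all of $Y_i$, and send $b$ to $X\setminus Y$.
3) Otherwise $b$ splits $Y$. Send it to a branch containing a neighbor. By Lemma 5 it splits no other branch, so extend the reports for the other $a_i$ to their branches.

Errors lie in branches whose representatives were wrongly reported. By Lemma 10(b), these branches have total size at most $|Y|/\tau$.

At either type of gate, the cost is $\tilde O(\phi_j(|X|,|B|)+\tau|B|/\delta_j)$. The recursive calls have disjoint sets $X$ of at most half the size, and disjoint sets $B$. At most $L$ depths contain a gate. Summing over them gives the cost bound and, by subadditivity of $\alpha$, the error bound. □

## 6 MODEL ACQUISITION

The method removes stable sets from each level until the remainder can be rounded to zero. It then acquires the interactions that involve a removed cause.

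Let $r_j=nL\delta_j/\varepsilon=3\cdot2^jL$. Let $\tau_j=O(Lr_j)$ be the larger of $Lr_j$ and the number of rounds in *Peel*$(V_j,r_j)$.

**Algorithm 1.** *AcquireModel*$(C,k,\varepsilon)$

1. Estimate $\hat p$ and form the levels.
2. Apply the pair test to all pairs that are not both weak and not both strong.
3. For each weak pair that forms a crossed quadruple with two strong causes, decide its adjacency from scenarios on one such quadruple.
4. For $j=1,\dots,L$, run *Peel*$(V_j,r_j)$. Let $F_j$ be the union of the removed sets, and let $Z_j=V_j\setminus F_j$.
5. For each $j$ and each set $I$ removed from $V_j$, record that $I$ is stable, and apply Lemma 10(a) to $I$ and $V_{\le j}\setminus I$.
6. For $j=1,\dots,L$, run *Insert*$(F_j,\ Z_{j+1}\cup\dots\cup Z_L,\ \tau_j)$.
7. Set $Z=V_0\cup Z_1\cup\dots\cup Z_L$. Repeat lines 4 to 6 on the complementary model, and define the set $Z^*$ of strong causes in the same way.
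8. Let $\tilde p$ be 0 on $Z$, 1 on $Z^*$, and $\hat p$ elsewhere.
9. Return $(T',\tilde p)$ for any admissible tree $T'$.

Line 2 identifies the crossed quadruples. By Example 1, the entry on such a quadruple is at least $1-12\varepsilon$ if the weak pair is adjacent, and at most $12\varepsilon$ otherwise. So line 3 needs $O(L)$ scenarios per pair. Line 5 determines each $G[F_j]$, as line 6 requires. By (P4), scenarios of the complementary model are obtained by negating outcomes.

**Definition 3.** A tree is *admissible* if its graph satisfies the following conditions, together with their complementary versions for the strong causes.

1) It agrees with all findings of lines 2, 3 and 5.
2) For each $j$, let $U_j\subseteq F_j$ consist of the causes involved in reports of the $j$th call of *Insert* that the graph contradicts. Then $\alpha(U_j)\le\varepsilon/(L\delta_j)$.

Since $G[F_j]$ is known, admissibility can be checked without further scenarios.

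**Proposition 3.** With probability at least $2/3$, Algorithm 1 returns a model of error at most $17\varepsilon$, using $O(n^2/\varepsilon^2)+\tilde O(n^3/(k\varepsilon))$ scenarios of order at most $k$.

*Proof:* With probability at least $2/3$, Eqns. (3) and (4) and all the w.h.p. statements hold. Assume that they do. Every scenario activates at most four causes, or at most $2s_j\le k$ causes for some $j$.

*Cost.* Lines 1 to 3 cost $O(n^2/\varepsilon^2)+\tilde O(n^2/\varepsilon)$. At level $j$, there are $\tilde O(r_j)$ removed sets, of total size at most $n$. By Lemmas 9, 10 and 11, lines 4 to 6 cost
$$\tilde O\Big(\frac{r_jn}{\delta_j}+\frac{n^2}{\kappa_j}\Big)=\tilde O\Big(\frac{n^2}\varepsilon+\frac{n^3}{k\varepsilon}\Big)$$
at this level, since $\kappa_j\ge k\varepsilon/n$. There are $2L$ such levels and $k\le n$, so the cost bound follows.

*Existence.* By Lemma 11, the true tree $T$ has $\alpha(U_j)\le Ln/\tau_j\le\varepsilon/(L\delta_j)$. Hence $T$ is admissible, and line 9 returns some tree $T'$.

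*Accuracy.* By Lemma 6, $\mu(Z_j)\le\delta_jn/r_j=\varepsilon/L$. Also $p(V_0)\le3\varepsilon$. Thus $\mu(Z)\le4\varepsilon$, and the same holds for $Z^*$ in the complementary model. Let $p^1$ be $p$ rounded to 0 on $Z$ and to 1 on $Z^*$. Lemma 2 and (P4) give
$$\|f_{T,p}-f_{T,p^1}\|\le8\varepsilon.$$

Let $U$ be the union of the sets $U_j$ of both $T$ and $T'$, and define $U^*$ likewise for the strong causes. The two graphs agree on each $F_j$. So $\mu(U)\le2\varepsilon$ in both trees, and the same holds for $U^*$ in the complementary models. Let $p^2$ be $p^1$ rounded to 0 on $U$ and to 1 on $U^*$. By Lemma 2,
$$\|f_{T,p^1}-f_{T,p^2}\|\le4\varepsilon,\qquad\|f_{T',p^2}-f_{T',p^1}\|\le4\varepsilon.$$

Put $H_0=Z\cup U$ and $H_1=Z^*\cup U^*$. Consider a weak pair not contained in $Z$. Line 5 decides it, unless it joins some $a\in F_j$ to some $b\in Z_i$ with $i>j$. In that case line 6 reports it. Both trees agree with the report unless $a\in U$, and then the pair lies in $H_0$. The same reasoning applies to strong pairs.

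Line 2 decides all remaining pairs, and line 3 covers the crossed quadruples. So Lemma 3 gives $f_{T,p^2}=f_{T',p^2}$.

Finally, $p^1$ and $\tilde p$ arise from $p$ and $\hat p$ by fixing the same coordinates to the same values. This cannot increase total variation distance, so Eqn. (4) gives $\|f_{T',p^1}-f_{T',\tilde p}\|\le\varepsilon$. The errors sum to $17\varepsilon$. □

Run Algorithm 1 with $\varepsilon/17$, and stop it if it exceeds the cost bound of Prop. 3. This proves the upper bound and completes the proof of Theorem 1.

## 7 CONCLUSION

For $4\le k\le n$ and small $\varepsilon$, acquiring every entry of a binary NIN-AND tree model within $\varepsilon$ takes $n^2/\varepsilon^2+n^3/(k\varepsilon)$ adaptive scenarios in the worst case, up to polylogarithmic factors. The first term is needed when only the parameters are unknown, and the second when only the tree is unknown. At fixed accuracy, the restriction to low-order probabilities costs a factor of almost $n$.

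The lower bounds concern maximum error and are not claimed for Euclidean error. Their constants are too small to conflict with the experiments of [XT14] for $n\le7$. Line 9 of Algorithm 1 searches over trees, as the original PCI and SE methods do, and we have not shown that it can be done in polynomial time. An efficient version of that step and the exact logarithmic factor remain open.
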